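\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cube}{[0,1]^d}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{\bf An elementary proof of adaptation for hierarchical Besov-Laplace priors in binary classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolmeta and Giordano showed that, in nonparametric binary classification, a hierarchical Besov-Laplace prior attains the optimal posterior contraction rate towards spatially inhomogeneous ground truths of unknown smoothness. We give a short proof of their theorem. It rests on a partition of the space of wavelet coefficients into boxes, which serves all the relevant values of the regularity hyper-parameter at once. One infinite product then controls both the prior mass near the ground truth and the complexity of the prior. Concentration of measure, metric entropy and tests are not needed, and the conclusion holds in $L^2$ as well as in $L^1$. We also show by a counterexample that the true probabilities must be assumed to stay away from one, a condition that the original proof uses but the original statement omits.
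\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec:Intro}

In binary classification, one observes $n$ independent copies of a label $Y\in\{0,1\}$ and a covariate $X\in\cube$, and seeks to recover the probability response function $p(x)=\Pr(Y=1|X=x)$. A Bayesian procedure does so by placing a prior on $p$. Its performance can be measured by the speed at which the posterior distribution contracts around the function $p_0$ that generated the data.

When $p_0$ is flat in some regions and varies sharply in others, its regularity is well described by the Besov spaces $B^\alpha_1$, cf.~\cite{DJ98}. The Besov-Laplace priors of \cite{LSS09}, which are wavelet series with independent Laplace coefficients, are designed for this scale. Their contraction theory originates in \cite{ADH21}, and they reach rates that are inaccessible to Gaussian priors, \cite{AW24}. Adaptation to unknown smoothness was obtained in \cite{G23} for density estimation and in \cite{AS24} for the white noise model. For classification, the case of known smoothness was treated in \cite{G25}. Dolmeta and Giordano \cite[Theorem 2.3]{DG25} then showed that a hyper-prior on the regularity yields the optimal $L^1$-rate $n^{-\alpha_0/(2\alpha_0+d)}$ over $B_1^{\alpha_0}$, for every $\alpha_0>d$.

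Their proof, the only one known to us, follows \cite{G23} in checking the conditions of the testing approach of \cite{GGvdV00}. Most of the effort goes into the sieves. These are derived from Talagrand's two-level concentration inequality, \cite{T94,ADH21}, and from supremum-norm small ball estimates whose constants are tracked in the regularity parameter. Repeated wavelet truncations and a case distinction bring the resulting sets into a common form, to which entropy bounds for Besov balls apply. Other techniques for Laplace-type priors have been developed in different settings: \cite{DFG24} deals with the white noise model, and the upper bounds of \cite{ACE26} concern tempered posteriors.

Here, we prove the theorem without any of these tools. The main observation is that, as the regularity $\alpha$ ranges over a half-line $[\beta,\infty)$, the scales of the prior coefficients stay below one explicit envelope, cf.~\eqref{Eq:Envelope}. We cut the $l$-th coordinate axis into intervals of a length $\delta_l$ fitted to this envelope. The resulting boxes have $L^2$-diameter of the order of the target rate, and their prior masses are governed by a product
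\[
	P=\prod_{l=1}^\infty(1-e^{-t_l}),
\]
where $t_l$ is proportional to the ratio of $\delta_l$ to the envelope. The central box has mass at least $P$, which gives the small ball estimate. The square roots of the masses of all the boxes add up to at most $P^{-2}$, which replaces the sieves. Lastly, $-\log P$ is a Riemann sum and is bounded by an integral.

The use of sums of square roots of prior masses is due to Walker \cite{W04}. It was extended to contraction rates in \cite{WLP07}, and to adaptation in \cite{X08}. Walker also used coordinate boxes, to prove consistency for a fixed Gaussian series prior, \cite[Section 6.1]{W04}. The way in which we split the hyper-prior near $\alpha_0$ follows \cite{G23,DG25}. Our contribution is the envelope and the choice of widths, which make the box computation uniform in the hyper-parameter and free of logarithmic losses. We reprove the two likelihood inequalities that we borrow, so that the argument depends only on the classical facts about Besov spaces recalled in Section \ref{Subsec:Notation}.

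A second result concerns the hypotheses. The theorem in \cite{DG25} is stated under the condition $\inf p_0>0$, whereas its proof also uses $\sup p_0<1$. We assume both, and show that the statement is false without the latter.

Section \ref{Sec:Model} describes the model and the prior, and states the results. Section \ref{Sec:Discussion} contains some closing comments. The proof of the theorem is in Appendix \ref{Sec:Proof}. The counterexample, on which that proof does not depend, is in Appendix \ref{Sec:Counter}.

\subsection{Main notation}\label{Subsec:Notation}

We write $\|\cdot\|_q$ for the norm of $L^q(\cube)$. As in \cite{DG25}, $(\psi_l,\ l\in\N)$ is an orthonormal basis of $L^2(\cube)$ formed by $S$-regular boundary corrected Daubechies wavelets, listed by increasing resolution. The integer $S$ is arbitrarily large, and exceeds the smoothness index of every function space used below. The coefficients of a function $w$ are denoted by $w_l$, and $B^\alpha_1=B^\alpha_1(\cube)$ is the space with norm
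\[
	\|w\|_{B^\alpha_1}:=\sum_{l=1}^\infty l^{\alpha/d-1/2}|w_l|.
\]
It consists of the restrictions to the cube of the elements of $B^\alpha_{1,1}(\R^d)$, and for $\alpha>d$ its elements are continuous; see \cite[Section 4.3]{GN16} for background. Like \cite{DG25}, we use its stability under smooth maps, \cite[Theorem 2.87]{BCD11}: if $\alpha>d$ and $\Phi$ is $C^\infty$ on an open interval containing the range of $w$, then
\begin{equation}\label{Eq:Comp}
	w\in B_1^\alpha\quad\Longrightarrow\quad \Phi\circ w\in B^\alpha_1 .
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide positive constants that do not depend on $n$, on $l$ or on the hyper-parameter $\alpha$.

\section{Hierarchical Besov-Laplace priors for binary classification}\label{Sec:Model}

The data $D^{(n)}=\{(Y_i,X_i)\}_{i=1}^n$ are independent pairs with common density
\[
	q_p(y,x)=p(x)^y(1-p(x))^{1-y}\mu_X(x),\qquad y\in\{0,1\},\quad x\in\cube .
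\]
We keep the standing assumption of \cite{DG25} that the covariate density $\mu_X$ lies between two positive constants. The norm $\|\cdot\|_\mu$ of $L^2(\mu_X)$ is thus equivalent to $\|\cdot\|_2$. The law of the data is $Q^{(n)}_p$, the corresponding expectation is $E_p^{(n)}$, and the likelihood is $L^{(n)}(p)=\prod_{i\le n}q_p(Y_i,X_i)$.

\subsection{The prior model}\label{Subsec:Prior}

We recall the construction in \cite{DG25}. For $\alpha>d$, put
\[
	N_\alpha:=n^{\frac{d}{2\alpha+d}},\qquad
	\rho_{\alpha,l}:=N_\alpha\, l^{\frac{\alpha}{d}-\frac12},\qquad
	W_\alpha:=\sum_{l=1}^\infty\frac{\xi_l}{\rho_{\alpha,l}}\,\psi_l,
\]
where the $\xi_l$ are independent with density $e^{-|z|/2}/4$. Almost surely $|\xi_l|=O(\log l)$, so the $j$-th resolution level has supremum norm $O(j2^{-j(\alpha-d)})$ and the series converges uniformly. Let $\Lambda_\alpha$ be the law of $W_\alpha$ on $C(\cube)$. Under $\Lambda_\alpha$, the coefficients are independent and
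\begin{equation}\label{Eq:Tail}
	\Lambda_\alpha(w:|w_l|\ge z)=e^{-\rho_{\alpha,l}z/2},\qquad z\ge0 .
\end{equation}
The regularity is drawn from a density of the type studied in \cite{LvdV07},
\[
	\sigma_n(\alpha)=e^{-N_\alpha}/\zeta_n,\qquad \alpha\in(d,\log n].
\]
For large $n$, the normalizing constant obeys $\log n\lesssim\zeta_n\le\log n$, because $N_\alpha\le e^d$ when $\alpha\ge(\log n)/2$. Set $\Lambda:=\int\Lambda_\alpha\sigma_n(\alpha)d\alpha$. The hierarchical rescaled Besov-Laplace prior $\Pi_n$ is the law of $H\circ w$ for $w\sim\Lambda$, where $H(z)=e^z/(1+e^z)$ is the logistic link. The posterior $\Pi_n(\cdot|D^{(n)})$ has density proportional to $L^{(n)}$ with respect to $\Pi_n$.

\subsection{Adaptive posterior contraction rates}\label{Subsec:Rates}

\begin{theorem}\label{Theo:Main}
Let $\alpha_0>d$, and let $p_0\in B_1^{\alpha_0}(\cube)$ satisfy $0<\inf p_0\le\sup p_0<1$. Then, for all sufficiently large $M$, as $n\to\infty$,
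\[
	E^{(n)}_{p_0}\Big[\Pi_n\Big(p:\|p-p_0\|_2>Mn^{-\frac{\alpha_0}{2\alpha_0+d}}\,\Big|\,D^{(n)}\Big)\Big]\to0 .
\]
Since $\|\cdot\|_1\le\|\cdot\|_2$, the same holds for the $L^1$-distance.
\end{theorem}

The $L^1$-assertion is the theorem of \cite{DG25}, with the same prior, rate and range of smoothness, and with one hypothesis made explicit.

\begin{remark}[Boundedness away from one]
The statement in \cite{DG25} lists only the condition $\inf p_0>0$. The remark following it explains that the condition is meant to give a representation $p_0=H\circ w_0$, and the proof goes on to use that $w_0\in B_1^{\alpha_0}$. Such a $w_0$ is bounded, which forces $\sup p_0<1$. Theorem \ref{Theo:Main} therefore covers every ground truth to which the original proof applies. By the next result, no proof can dispense with the upper bound.
\end{remark}

\begin{proposition}\label{Prop:Counter}
Let $d=1$, $S>4$ and $\mu_X\equiv1$. There are a probability response function $p_0\in B^2_1([0,1])$, with $\inf p_0>0$ and $\sup p_0=1$, and a sequence $n_j\to\infty$ such that, for every $M>0$,
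\[
	E^{(n_j)}_{p_0}\Big[\Pi_{n_j}\Big(p:\|p-p_0\|_1>Mn_j^{-2/5}\,\Big|\,D^{(n_j)}\Big)\Big]\to1 .
\]
\end{proposition}

\section{Discussion}\label{Sec:Discussion}

We have derived adaptation for hierarchical Besov-Laplace priors from one-dimensional computations with the Laplace density. Once the prior is defined and $H^{-1}\circ p_0$ is known to lie in $B^{\alpha_0}_1$, orthonormality is the only property of the wavelets that is used. The ground truth enters the constants only through $\|H^{-1}\circ p_0\|_{B^{\alpha_0}_1}$, so Theorem \ref{Theo:Main} holds uniformly over sets on which this norm is bounded.

Two questions are left open. The proof discards the priors that are too rough by means of the weight $e^{-N_\alpha}$, and so does not cover the $n$-independent hyper-priors asked about in \cite{DG25}. Further, Proposition \ref{Prop:Counter} does not identify the rate that the posterior attains when $p_0$ reaches zero or one.

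\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{Sec:Proof}

Throughout this appendix, $\alpha_0>d$ is fixed, and we write
\[
	N:=N_{\alpha_0},\qquad \eps_n:=\sqrt{N/n}=n^{-\frac{\alpha_0}{2\alpha_0+d}},\qquad
	R(w):=\frac{L^{(n)}(H\circ w)}{L^{(n)}(p_0)} .
\]

\subsection{Proof of Theorem \ref{Theo:Main}}

By \eqref{Eq:Comp}, $w_0:=H^{-1}\circ p_0\in B_1^{\alpha_0}$. Apply Lemma \ref{Lem:SmallBall} below with $v=w_0$, and Lemma \ref{Lem:Lik}(i) with $r$ a multiple of $\eps_n$. This gives a constant $c>0$ such that, with $Q^{(n)}_{p_0}$-probability tending to one,
\begin{equation}\label{Eq:Denom}
	Z:=\int R\,d\Lambda\ge e^{-cN}.
\end{equation}

Take the decomposition $\Lambda=\Lambda'+\Lambda''$ and the sets $A_k$ from Lemma \ref{Lem:Boxes}, with $K=c+1$. For $M$ large enough, every $A_k$ has $\|\cdot\|_\mu$-diameter at most $M\eps_n$. As $\|\cdot\|_\mu\simeq\|\cdot\|_2$, it suffices to bound the posterior probability of
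\[
	U:=\{w:\|H\circ w-p_0\|_\mu>2M\eps_n\}.
\]
A number in $[0,1]$ is at most its square root, so this probability satisfies
\begin{equation}\label{Eq:Split}
	\frac1Z\int_UR\,d\Lambda\le\frac1Z\int R\,d\Lambda''+\sum_k\Big(\frac1Z\int_{A_k\cap U}R\,d\Lambda'\Big)^{1/2}.
\end{equation}
By Fubini's theorem, the expectation of $\int R\,d\Lambda''$ is the total mass of $\Lambda''$, which is at most $e^{-KN}$. If $A_k\cap U$ contains a function $w^*$, then, $H$ being $1$-Lipschitz, Lemma \ref{Lem:Lik}(ii) applies with $p^*=H\circ w^*$ and $r=M\eps_n$. It yields
\[
	E^{(n)}_{p_0}\Big[\Big(\int_{A_k\cap U}R\,d\Lambda'\Big)^{1/2}\Big]\le\Lambda'(A_k)^{1/2}e^{-M^2N/8}.
\]
We use \eqref{Eq:Split} on the event \eqref{Eq:Denom}, and sum over $k$ by Lemma \ref{Lem:Boxes}. The expected posterior probability of $U$ is then at most
\[
	o(1)+e^{-N}+\exp\{(c/2+2C_0K-M^2/8)N\},
\]
which tends to zero if $M$ is large enough. \qed

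\subsection{Auxiliary results}

The first lemma selects the widths of the boxes.

\begin{lemma}\label{Lem:Widths}
There is a constant $C_0=C_0(\alpha_0,d)$ with the following property. For all $n$ and all $\beta\in[(\alpha_0+d)/2,\alpha_0]$, there are positive sequences $(\delta_l)$ and $(t_l)$ such that $\rho_{\alpha,l}\delta_l\ge4t_l$ for all $\alpha\ge\beta$ and $l\in\N$, and
\[
	\sum_{l=1}^\infty\delta_l^2\le \frac{C_0N_\beta}{n},\qquad
	\prod_{l=1}^\infty(1-e^{-t_l})\ge e^{-C_0N_\beta}.
\]
\end{lemma}

\begin{proof}
For any $\alpha\ge\beta>d$, we have the envelope
\begin{equation}\label{Eq:Envelope}
	\rho_{\alpha,l}\ge\sqrt n\,\min\big\{x^{\beta/d-1/2},\,x^{\beta/d+1/2}\big\},\qquad x:=l/N_\beta .
\end{equation}
Indeed, since $N_\alpha^{\alpha/d+1/2}=N_\beta^{\beta/d+1/2}=\sqrt n$ and $N_\alpha\le N_\beta$,
\begin{align*}
	\rho_{\alpha,l}&=\sqrt n\,(l/N_\alpha)^{\alpha/d-1/2}\ge\sqrt n\,x^{\beta/d-1/2}&&\text{if } l\ge N_\alpha,\\
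	\rho_{\alpha,l}&\ge l^{\alpha/d+1/2}\ge l^{\beta/d+1/2}=\sqrt n\,x^{\beta/d+1/2}&&\text{if } l\le N_\alpha .
\end{align*}
Let $\gamma:=(\alpha_0-d)/(4d)$ and $b:=\alpha_0/d+1/2$. For $\beta$ in the stated range, both exponents in \eqref{Eq:Envelope} belong to $[1/2+2\gamma,b]$, whence $\rho_{\alpha,l}\ge\sqrt n\min\{x^b,x^{1/2+2\gamma}\}$. Define
\[
	\delta(x):=\min\{1,x^{-1/2-\gamma}\},\qquad t(x):=\min\{x^b,x^\gamma\},
\]
and set $\delta_l:=4\delta(l/N_\beta)/\sqrt n$ and $t_l:=t(l/N_\beta)$. Then $\rho_{\alpha,l}\delta_l\ge4t_l$.

The functions $\delta^2$ and $-\log(1-e^{-t})$ are positive, non-increasing and integrable on $(0,\infty)$. (The latter has a logarithmic singularity at zero and is $O(e^{-x^\gamma})$ at infinity.) They depend only on $\alpha_0$ and $d$. Any such function $h$ satisfies $\sum_{l\ge1}h(l/N_\beta)\le N_\beta\int_0^\infty h$, and the two remaining bounds follow.
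\end{proof}

Translating the central box gives the small ball estimate. The translation step is the one-dimensional form of the decentering inequality of \cite{ADH21}.

\begin{lemma}\label{Lem:SmallBall}
Let $C_1:=2C_0+3$. For all $n\ge n_0(\alpha_0,d)$ and all $v\in B^{\alpha_0}_1$,
\[
	\Lambda(w:\|w-v\|_2\le C_1\eps_n)\ge\exp\big\{-(C_1+\|v\|_{B_1^{\alpha_0}})N\big\}.
\]
\end{lemma}

\begin{proof}
Use Lemma \ref{Lem:Widths} with $\beta=\alpha_0-1/\log n$. We have $N_\beta\le2N$, because $\log(N_\beta/N)=2d/[(2\beta+d)(2\alpha_0+d)]\le2/9$. Thus $\rho_{\alpha,l}\le2Nl^{\alpha_0/d-1/2}$ for $\alpha\in[\beta,\alpha_0]$. A shift by $v_l$ multiplies the density of $w_l$ by at least $e^{-\rho_{\alpha,l}|v_l|/2}$. Hence, by \eqref{Eq:Tail}, for these $\alpha$,
\[
	\Lambda_\alpha(w:|w_l-v_l|\le\delta_l\text{ for all }l)
	\ge\prod_{l=1}^\infty e^{-\rho_{\alpha,l}|v_l|/2}(1-e^{-t_l})
	\ge e^{-N\|v\|_{B_1^{\alpha_0}}-2C_0N}.
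\]
On this box, $\|w-v\|_2\le\sqrt{2C_0}\,\eps_n\le C_1\eps_n$. Finally, $\int_\beta^{\alpha_0}\sigma_n\ge e^{-2N}/(\log n)^2\ge e^{-3N}$ for large $n$.
\end{proof}

The next lemma takes the place of the sieves and of their entropy bound.

\begin{lemma}\label{Lem:Boxes}
Fix $K\ge1$. For all large $n$, there are measures $\Lambda',\Lambda''$ with $\Lambda=\Lambda'+\Lambda''$ such that $\Lambda''$ has total mass at most $e^{-KN}$, while $\Lambda'$ is carried by countably many Borel sets $A_k$, of $L^2$-diameter at most $2\sqrt{C_0K}\,\eps_n$, satisfying
\[
	\sum_k\Lambda'(A_k)^{1/2}\le e^{2C_0KN}.
\]
\end{lemma}

\begin{proof}
Define $\beta$ by $N_\beta=KN$. Then $\beta\le\alpha_0$ and $\beta\to\alpha_0$, so Lemma \ref{Lem:Widths} applies for large $n$. Let $\Lambda'$ and $\Lambda''$ be the parts of the mixture $\int\Lambda_\alpha\sigma_n(\alpha)d\alpha$ with $\alpha\ge\beta$ and $\alpha<\beta$, respectively. The mass of $\Lambda''$ is at most $\alpha_0e^{-KN}/\zeta_n\le e^{-KN}$.

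Let $k_l(w)$ be the integer obtained by rounding $w_l/\delta_l$ towards zero. For each integer sequence $k=(k_l)$ with finitely many non-zero terms, put
\[
	A_k:=\{w:k_l(w)=k_l\text{ for all }l\}.
\]
On $A_k$, the coefficient $w_l$ ranges in an interval of length at most $2\delta_l$, which gives the diameter bound. For $\alpha\ge\beta$, \eqref{Eq:Tail} shows that $\sum_l\Lambda_\alpha(k_l(w)\ne0)\le\sum_le^{-2t_l}<\infty$. By the Borel-Cantelli lemma, the $A_k$ carry each such $\Lambda_\alpha$, and so they carry $\Lambda'$.

On $A_k$ we also have $|w_l|\ge|k_l|\delta_l$, so that $\Lambda_\alpha(A_k)\le\prod_le^{-2t_l|k_l|}$ for all $\alpha\ge\beta$. This bound does not involve $\alpha$, and therefore holds for $\Lambda'$ as well. Summing geometric series,
\[
	\sum_k\Lambda'(A_k)^{1/2}\le\prod_{l=1}^\infty\sum_{i\in\Z}e^{-t_l|i|}
	=\prod_{l=1}^\infty\frac{1+e^{-t_l}}{1-e^{-t_l}}
	\le\prod_{l=1}^\infty(1-e^{-t_l})^{-2}\le e^{2C_0KN}.\qedhere
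\]
\end{proof}

The last lemma is known: part (i) is a version of \cite[Lemma 8.1]{GGvdV00}, and part (ii) comes from the proof of \cite[Theorem 4]{W04}.

\begin{lemma}\label{Lem:Lik}
Let $p_0=H\circ w_0$ with $w_0\in C(\cube)$, and let $r>0$.
\begin{enumerate}
\item[(i)] With $Q_{p_0}^{(n)}$-probability at least $1-1/(nr^2)$,
\[
	\int R\,d\Lambda\ge e^{-2nr^2}\Lambda(w:\|w-w_0\|_\mu\le r).
\]
\item[(ii)] Let $\|p^*-p_0\|_\mu\ge2r$, and let $\nu$ be a measure of finite total mass $|\nu|$ carried by $\{w:\|H\circ w-p^*\|_\mu\le r\}$. Then
\[
	E^{(n)}_{p_0}\Big[\Big(\int R\,d\nu\Big)^{1/2}\Big]\le|\nu|^{1/2}e^{-nr^2/8}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Bernoulli log-likelihood $z\mapsto yz-\log(1+e^z)$ has derivative $y-H(z)\in[-1,1]$ and second derivative in $[-1/4,0]$. Since $Y-H(w_0(X))$ is centered given $X$, the log-likelihood ratio of one observation has mean at least $-\|w-w_0\|_\mu^2/8$ and second moment at most $\|w-w_0\|^2_\mu$. We may assume that the ball in (i) has positive mass; let $\nu$ be $\Lambda$ conditioned on it. Then $T:=\int\log R\,d\nu$ is a sum of $n$ independent terms, with mean at least $-nr^2$ and variance at most $nr^2$. By Chebyshev's inequality, $T\ge-2nr^2$ with the stated probability, and by Jensen's inequality $\int R\,d\nu\ge e^T$.

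(ii) Assume $|\nu|>0$. Let $R_i$ be the likelihood ratio of the first $i$ observations, with $R_0=1$, and set $I_i:=\int R_i\,d\nu$ and $\bar p_i:=I_i^{-1}\int(H\circ w)R_i(w)\,d\nu(w)$. Since $q_p$ is affine in $p$, we have $I_{i+1}/I_i=(q_{\bar p_i}/q_{p_0})(Y_{i+1},X_{i+1})$. Balls are convex, so $\|\bar p_i-p^*\|_\mu\le r$ and hence $\|\bar p_i-p_0\|_\mu\ge r$. The inequality $\sqrt{yz}\le(y+z)/2-(y-z)^2/8$, valid for $y,z\in[0,1]$, now gives
\[
	E^{(n)}_{p_0}\big[\sqrt{I_{i+1}/I_i}\,\big|\,D^{(i)}\big]
	=\int\Big(\sqrt{\bar p_ip_0}+\sqrt{(1-\bar p_i)(1-p_0)}\Big)\mu_X
	\le1-\frac{r^2}8\le e^{-r^2/8}.
\]
Iterating from $I_0=|\nu|$ proves the claim.
\end{proof}

\section{Proof of Proposition \ref{Prop:Counter}}\label{Sec:Counter}

The logit of the ground truth will have a pole and a sparse sequence of oscillations. Fitting the pole is expensive for the prior when $N_\alpha$ is large, and fitting the oscillations is expensive when $N_\alpha$ is small. We show that fitting both costs more than ignoring the oscillations, and conclude by a standard comparison of prior masses, as in \cite{C08}. We use the usual wavelet bounds for $d=1$ and $S>4$, cf.~\cite[Section 4.3]{GN16},
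\begin{equation}\label{Eq:Wav}
	\|\psi_l\|_1\lesssim l^{-1/2},\qquad\|\psi_l^{(4)}\|_1\lesssim l^{7/2},\qquad|v_l|\lesssim l^{-9/2}\|v\|_{C^4}.
\end{equation}
They imply that $\|v\|_{B^3_1}\lesssim\|v\|_{C^4}$, and that $\|\cos(\pi\omega\,\cdot)\|_{B^2_1}\lesssim\sum_ll\min\{1,(\omega/l)^4\}\lesssim\omega^2$ uniformly in $\omega\ge1$.

\paragraph{The ground truth.}
For $j\in\N$, let
\[
	u_j:=2^j,\qquad n_j:=2^{5u_j^{12}},\qquad\omega_j:=\frac{n_j^{1/5}}{u_j},\qquad
	f_j(x):=\frac{\cos(\pi\omega_jx)}{u_j\omega_j^2}.
\]
Then $f:=\sum_jf_j\in B^2_1$. Put $w_0(x):=x^{-2}+f(x)$ and $p_0:=H\circ w_0$, with $p_0(0):=1$. Since $w_0$ is bounded below, $\inf p_0>0$. Moreover, $p_0=1/(1+\phi e^{-f})$, where $\phi(x)=e^{-1/x^2}$ is smooth on $[0,1]$. By \eqref{Eq:Comp} and the identity $4yz=(y+z)^2-(y-z)^2$, the space $B^2_1$ is closed under products. Using \eqref{Eq:Comp} again, $p_0\in B^2_1$.

Fix $M>0$ and let $j$ be large; the positive constants $c,C$ below may change between occurrences and depend on $M$, but not on $j$. Write $n,u,\omega$ for $n_j,u_j,\omega_j$, and set
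\[
	N:=n^{1/5},\qquad\eta:=\frac1{u\omega^2}=\frac u{N^2},\qquad\tau:=(\log n)^{-1/2}\simeq u^{-6},\qquad F:=\sum_{i<j}f_i .
\]
Note that $\|F\|_{C^4}\lesssim\omega_{j-1}^2\le N^{2/7}$. We must show that the expected posterior probability of
\[
	V:=\{w:\|H\circ w-p_0\|_1\le MN^{-2}\}
\]
tends to zero.

\paragraph{Step 1: Functions in $V$ are large and oscillate.}
Let $w\in V$. On $[0,\tau]$ we have $1-p_0\lesssim1/n$. At the points of this interval where $w\le\log N$, it follows that $p_0-H\circ w\gtrsim1/N$. These points thus have measure $O(1/N)=o(\tau)$, and
\begin{equation}\label{Eq:Large}
	\|w\|_1\gtrsim\tau\log N\gtrsim u^6 .
\end{equation}
Next, let $\Delta v(x):=\sum_{i=0}^4(-1)^i\binom4iv(x+i/\omega)$ and $|v|_\Delta:=\int_{1/2}^{3/4}|\Delta v|$. We have $\Delta f_j=16f_j$, and $\Delta f_i=0$ for $i>j$ because $\omega_i/\omega$ is an even integer. Hence, uniformly on $[1/2,3/4]$,
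\[
	\Delta w_0=16f_j+O(\omega^{-4}N^{2/7})=16f_j+o(\eta).
\]
In particular, $|\Delta w_0|\le1$ there, and $|w_0|_\Delta\gtrsim\eta$. As $w_0$ is bounded on $[1/2,1]$, we have $\min\{1,|w-w_0|\}\lesssim|H\circ w-p_0|$ on that interval. By the subadditivity of $z\mapsto\min\{1,|z|\}$,
\[
	|\Delta w_0(x)|\le|\Delta w(x)|+C\sum_{i=0}^4|H\circ w-p_0|(x+i/\omega),\qquad x\in[1/2,3/4].
\]
Integrating, and using $N^{-2}=o(\eta)$, we obtain
\begin{equation}\label{Eq:Osc}
	|w|_\Delta\gtrsim\eta .
\end{equation}

\paragraph{Step 2: The prior mass of $V$.}
For $0\le s\le1/4$, we have $Ee^{s|\xi_l|}=(1-2s)^{-1}\le e^{4s}$. The exponential Markov inequality with parameter $1/(4a)$ then gives
\begin{equation}\label{Eq:Chernoff}
	\Pr\Big(\sum_la_l|\xi_l|\ge z\Big)\le e^{-z/(8a)}\qquad\text{if }0\le a_l\le a\text{ for all }l\text{ and }z\ge8\sum_la_l .
\end{equation}
Let $m:=N/u^3$. The values of $\alpha$ with $N_\alpha>u^3N$ have hyper-prior mass $O(e^{-u^3N})$. If $m\le N_\alpha\le u^3N$, then $\alpha\ge3/2$, and $\|W_\alpha\|_1\lesssim m^{-1}\sum_ll^{-3/2}|\xi_l|$ by \eqref{Eq:Wav}. From \eqref{Eq:Large} and \eqref{Eq:Chernoff}, $\Lambda_\alpha(V)\le e^{-cu^6m}=e^{-cu^3N}$.

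If $N_\alpha<m$, apply \eqref{Eq:Envelope} with $\beta$ defined by $N_\beta=m$, so that $\beta\in[2,5/2]$. Writing $y:=l/\omega$, we have $l/m=u^2y$, and thus $\rho_{\alpha,l}\ge\sqrt n\,u^3\min\{y^{3/2},y^3\}$. By \eqref{Eq:Wav}, $|\psi_l|_\Delta\lesssim l^{-1/2}\min\{1,y^4\}$. Therefore $|W_\alpha|_\Delta\le\sum_la_l|\xi_l|$, where
\[
	a_l:=\frac{|\psi_l|_\Delta}{\rho_{\alpha,l}}\lesssim\frac{\min\{y^{1/2},y^{-2}\}}{u^3\sqrt{n\omega}}\le\frac{\min\{1,y^{-2}\}}{u^2N^3}.
\]
Here $\sum_la_l\lesssim\omega/(u^2N^3)=o(\eta)$. From \eqref{Eq:Osc} and \eqref{Eq:Chernoff}, $\Lambda_\alpha(V)\le e^{-c\eta u^2N^3}=e^{-cu^3N}$. Combining the three ranges,
\begin{equation}\label{Eq:PriorV}
	\Lambda(V)\lesssim e^{-cu^3N}.
\end{equation}

\paragraph{Step 3: The posterior mass of $V$.}
Fix a smooth function $G$ on $[0,\infty)$ with $G\ge1$ on $[0,1]$ and $G(x)=x^{-2}$ for $x\ge1$. Let $g(x):=\tau^{-2}G(x/\tau)$, $\tilde w:=g+f$ and $\tilde p:=H\circ\tilde w$. The functions $\tilde p$ and $p_0$ agree on $[\tau,1]$, and both equal $1-O(1/n)$ on $[0,\tau]$. The total variation distance between $Q^{(n)}_{\tilde p}$ and $Q^{(n)}_{p_0}$ is thus at most $n\|\tilde p-p_0\|_1\lesssim\tau\to0$, and we may work under $Q^{(n)}_{\tilde p}$.

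The function $v:=g+F$ satisfies $\|v-\tilde w\|_2\le2\eta$ and $\|v\|_{B^3_1}\lesssim\tau^{-6}+N^{2/7}\lesssim N^{2/7}$. Apply Lemma \ref{Lem:SmallBall} to $v$ with smoothness $3$ in place of $\alpha_0$. Since $N_3=N^{5/7}$ and $n^{-3/7}=o(\eta)$, it gives
\[
	\Lambda(w:\|w-\tilde w\|_2\le3\eta)\ge e^{-CN}.
\]
Let $\tilde R(w):=L^{(n)}(H\circ w)/L^{(n)}(\tilde p)$. As $n\eta^2=u^2N$, Lemma \ref{Lem:Lik}(i), applied to $\tilde p$ with $r=3\eta$, shows that $\int\tilde R\,d\Lambda\ge e^{-Cu^2N}$ with $Q^{(n)}_{\tilde p}$-probability tending to one. By Fubini's theorem and \eqref{Eq:PriorV},
\[
	E^{(n)}_{\tilde p}\Bigg[\frac{\int_V\tilde R\,d\Lambda}{\int\tilde R\,d\Lambda}\Bigg]\le o(1)+e^{Cu^2N}\Lambda(V)\to0,
\]
because $u\to\infty$. \qed

\end{document}
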